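\documentclass[pre,aps,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZB}{Z_{\mathrm B}}
\newcommand{\FB}{F_{\mathrm B}}
\newcommand{\RH}{R_{\mathrm H}}
\newcommand{\muH}{\mu_{\mathrm H}}

\begin{document}
\title{Asymptotic exactness of the Bethe free energy for Ising models on sparse random graphs up to the non-backtracking threshold, with an application to the Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bethe approximation of an Ising model is expected to be reliable while the bulk of the spectrum of its non-backtracking operator lies in the unit disk. We prove a single-instance form of this statement. Let $d\ge3$ and $(d-1)\tanh^2K_0\le1$. With high probability, a random $d$-regular graph on $n$ vertices has the following property: for all couplings with $|\beta J_{ij}|\le K_0$ and all external fields, $\log Z$ is within $o(n)$ of the maximum of the Bethe free energy. Couplings and fields may be chosen after seeing the graph, and the statement is false for every larger $K_0$. The same property holds on Erd\H{o}s--R\'enyi graphs of mean degree $c$ when $c\tanh^2K_0\le1$. The proof combines two inequalities. One is a lower bound on $\log Z$ on an arbitrary graph, with an error controlled by short cycles and non-backtracking paths. The other is an upper bound on sparse random graphs, valid at every temperature. As an application we treat the finite-connectivity Hopfield model with a fixed number of patterns and bulk radius below $1$. There we prove that the overlap with the patterns is nonzero exactly when the predicted pattern eigenvalue exceeds $1$.
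\end{abstract}
\maketitle

\section{Introduction}
In inference and in neural networks, an Ising model usually comes as one instance. Its couplings have been learned from data, built from stored patterns, or pruned, so they depend on each other and on the graph. The standard tool for such an instance is the Bethe free energy, whose stationary points are the fixed points of Belief Propagation (BP) \cite{YFW}. One would like to know when it gives the right answer.

Zhang \cite{Zhang}, following \cite{Krzakala} and related to the earlier analysis in \cite{MK}, studied the operator $C$ that linearizes BP at the paramagnetic point. He used $\Tr C^r(C^r)^T$ to locate the bulk of its spectrum in a disk of radius $R$. In his picture the bulk and the outliers play different roles. Real outliers announce ordered states, such as memories, which BP still describes. A bulk that leaves the unit disk announces a spin glass. He applied this picture heuristically to single instances, including networks pruned according to their own couplings.

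In this paper we prove that, on sparse random graphs and for bounded couplings, a condition on the bulk alone makes the Bethe free energy asymptotically exact. No assumption is made on the signs of the couplings, on their dependence, on the fields or on the outliers. The model may therefore have several ordered states and first-order transitions. On random regular graphs the range of coupling strengths that we obtain is the largest possible.

Earlier rigorous results are of three kinds. For arbitrary signs and fields on locally tree-like graphs of degree $d$, correlation decay arguments such as those of \cite{BG,DMS} apply in the uniqueness regime $(d-1)\tanh K_0<1$, that is, for couplings of order $1/d$. Montanari and Ren \cite{MR} recently reached couplings of order $1/\sqrt d$ under a condition on the whole spectrum of the coupling matrix. On locally tree-like regular graphs with constant coupling $K_0$, their condition forces $4K_0\sqrt{d-1}<1$. We reach $\sqrt{d-1}\tanh K_0=1$ and allow arbitrary outliers, but one of our two inequalities needs a random graph.

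A second group of results concerns ferromagnets. Dembo and Montanari \cite{DM} proved the Bethe formula in a uniform field, and Ruozzi \cite{Ruozzi} proved that the Bethe value is a lower bound on every graph. A third group concerns specific ensembles, such as the symmetric Viana--Bray model \cite{GT}, the antiferromagnet on random regular graphs \cite{CLMS,BHLLR}, and models with independently drawn interactions \cite{CP}. These do not cover couplings chosen as a function of the graph.

Our proofs use several known ideas. The lower bound adapts the clamping argument of Weller and Jebara \cite{WJ} for ferromagnets, with the positivity of the couplings replaced by a local estimate on the Bethe Hessian \cite{WF,SKZ}. The upper bound uses the pinning lemma \cite{Montanari,RT}, many nearly orthogonal replicas as in Subag's approach to the TAP free energy \cite{Subag}, and a first-moment count of the kind behind entropy inequalities on random graphs \cite{BS}. A TAP upper bound for mean-field spin glasses was obtained in \cite{Belius}.

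Section~\ref{sec:def} gives the definitions and the general theorems, which are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:ex} contains the sharp threshold for arbitrary signs and two further examples. Section~\ref{sec:hop} treats the Hopfield model, and Section~\ref{sec:dis} discusses what remains open.

\section{Non-backtracking operator and Bethe free energy}\label{sec:def}
Let $G=(V,E)$ be a simple graph with $n$ vertices. Vertex $i$ has neighbors $\partial i$ and degree $d_i$. We absorb the temperature into the couplings, $K_{ij}=\beta J_{ij}$, and write $t_{ij}=\tanh K_{ij}$. For fields $h\in\mathbb R^n$ and a set $A\subset\{\pm1\}^n$, put
$$
\mathcal E(\sigma)=\sum_{ij\in E}K_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i,\qquad
Z[A]=\sum_{\sigma\in A}e^{\mathcal E(\sigma)},\qquad Z=Z[\{\pm1\}^n].
$$
The non-backtracking operator of \cite{Zhang} acts on directed edges:
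$$
C_{i\to j,\,k\to l}=\delta_{l,i}(1-\delta_{k,j})\,t_{lk}.
$$
For independent couplings on a random graph of excess degree $\hat c$, the quantity $n^{-1}\Tr C^r(C^r)^T$ is of order $R^{2r}$ for fixed $r$ and large $n$, where $R^2=\hat c\,\E t^2$.

A family of \emph{beliefs} $p$ consists of laws $p_i$ on $\{\pm1\}$ and, for $ij\in E$, laws $p_{ij}$ on $\{\pm1\}^2$ with marginals $p_i$ and $p_j$. Let $m_i$ be the mean of $\sigma_i$ under $p_i$, and $\kappa_{ij}$ the mean of $\sigma_i\sigma_j$ under $p_{ij}$. Write $S$ for the Shannon entropy and $I(p_{ij})=S(p_i)+S(p_j)-S(p_{ij})\ge0$ for the mutual information. We choose the sign of the Bethe free energy so that it approximates $\log Z$:
\begin{equation}\label{eq:FB}
\FB(p;h)=\sum_{ij\in E}K_{ij}\kappa_{ij}+\sum_ih_im_i+\sum_iS(p_i)-\sum_{ij\in E}I(p_{ij}),
\qquad \log\ZB=\max_p\FB(p;h).
\end{equation}
We define $\log\ZB[A]$ as the same maximum over the beliefs whose vector $(m_i)$ lies in the convex hull of $A$.

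Fix an integer $r\ge1$. Call a vertex $i$ \emph{$r$-good} if the edges with an endpoint at distance less than $r$ from $i$ form a tree. For such a vertex set
\begin{equation}\label{eq:eps}
\epsilon_i=\min\Big\{1,\ \sum_{(e_1,\dots,e_r)}t_{e_1}^2\cdots t_{e_{r-1}}^2\sinh^2K_{e_r}\Big\},
\end{equation}
where the sum runs over non-backtracking paths of $r$ edges starting at $i$. For all other vertices set $\epsilon_i=1$. Finally let $D_i=\sum_{j\in\partial i}|K_{ij}|$. None of these numbers depends on $h$.

\begin{theorem}\label{th:lower}
For every finite simple graph, all real couplings and fields, and every $r\ge1$,
\begin{equation}\label{eq:lower}
\log Z\ \ge\ \log\ZB-\sum_i\epsilon_i\Big(1+3D_i+\tfrac32\log\tfrac1{\epsilon_i}\Big),
\end{equation}
where terms with $\epsilon_i=0$ are zero.
\end{theorem}

For example, take any $d$-regular graph of girth greater than $2r$, with $|K_{ij}|\le K_0$ and $R=\sqrt{d-1}\tanh K_0<1$. The error in Eq.~\eqref{eq:lower} is then $O(nrR^{2r})$, whatever the signs and fields.

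Throughout, a \emph{sparse random graph} is either $G(n,c/n)$ with fixed $c>0$ or a uniform $d$-regular graph with fixed $d\ge3$. The abbreviation w.h.p.\ means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}\label{th:upper}
There is a constant $B$, depending only on $c$ or $d$, such that a sparse random graph has the following property w.h.p. For all real couplings, all fields and all nonempty $A\subset\{\pm1\}^n$,
\begin{equation}\label{eq:upper}
\log Z[A]\ \le\ \log\ZB[A]+B\,\frac{n\log\log n}{\log n}.
\end{equation}
\end{theorem}

Together these give a criterion in terms of the trace that was used in \cite{Zhang} to bound the bulk.

\begin{theorem}\label{th:main}
Fix $c$ or $d$, and fix $K_0<\infty$ and $\eta>0$. There is $\delta>0$ such that, for each fixed $r\ge1$, a sparse random graph has the following property w.h.p. For all couplings with
$$
\max_{ij}|K_{ij}|\le K_0\qquad\text{and}\qquad \Tr C^r(C^r)^T\le\delta n,
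$$
and for all fields, $|\log Z-\log\ZB|\le\eta n$. Moreover, the Gibbs probability of every nonempty set $A$ is at most $e^{2\eta n}\ZB[A]/\ZB$.
\end{theorem}

The last statement locates the Gibbs measure. If no near-maximizer of $\FB$ has its overlap with a given pattern in a given interval, then the overlap of a Gibbs sample is exponentially unlikely to lie in that interval.

\section{Lower bound on a general graph}\label{sec:lower}
Since $\sigma_i^2=1$, the partition function satisfies $\partial^2Z/\partial h_i^2=Z$. We show that $\ZB$ satisfies, in a weak sense, $\partial^2\ZB/\partial h_i^2\ge(1-\epsilon_i)\ZB$ at every $h$. The two functions nearly agree when all fields are strong, and a one-dimensional maximum principle then compares them everywhere. In this section we display the dependence on $h$.

\subsection{The Bethe Hessian at a maximizer}
For strictly positive beliefs put $u_i=(\sigma_i-m_i)/\sqrt{1-m_i^2}$, and let $\rho_{ij}$ be the mean of $u_iu_j$ under $p_{ij}$.

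\begin{lemma}\label{lem:int}
Every maximizer $p$ of $\FB(\cdot\,;h)$ is strictly positive and has $|\rho_{ij}|\le|t_{ij}|$ on all edges.
\end{lemma}
\begin{pf}
Suppose $|m_i|=1$. Then $p_{ij}=p_i\otimes p_j$ for all $j\in\partial i$. Move mass $s$ to the other value of $\sigma_i$, keeping these edge beliefs of product form. The mutual informations do not change, the linear terms change by $O(s)$, and $S(p_i)$ grows by at least $s\log(1/s)$. This contradicts maximality, so $|m_i|<1$ for all $i$.

With the vertex beliefs fixed, $\kappa_{ij}$ ranges over a nondegenerate interval, and $\FB$ depends on it through $K_{ij}\kappa_{ij}+S(p_{ij})$. The entropy has infinite inward slope at both ends, so $p_{ij}>0$. Stationarity gives
$$
p_{ij}(+,+)\,p_{ij}(-,-)=e^{4K_{ij}}\,p_{ij}(+,-)\,p_{ij}(-,+).
$$
Hence $p_{ij}\propto\exp(K_{ij}\sigma_i\sigma_j+b\sigma_i+b'\sigma_j)$ for some $b,b'$. Under this law,
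$$
|\Cov(\sigma_i,\sigma_j)|=\tfrac12\,|\tanh(b'+K_{ij})-\tanh(b'-K_{ij})|\,\Var\sigma_i\le|t_{ij}|\Var\sigma_i .
$$
The same bound holds with $\Var\sigma_j$. Multiplying the two gives $\rho_{ij}^2\le t_{ij}^2$.
\end{pf}

To a vector $a\in\mathbb R^V$ we associate the following variation of strictly positive beliefs:
\begin{equation}\label{eq:var}
\delta p_i=p_i\,a_iu_i,\qquad
\delta p_{ij}=p_{ij}\,\frac{(a_i-\rho_{ij}a_j)u_i+(a_j-\rho_{ij}a_i)u_j}{1-\rho_{ij}^2}.
\end{equation}
The conditional mean of $u_j$ given $\sigma_i$ is $\rho_{ij}u_i$, so $\delta p_{ij}$ has marginals $\delta p_i$ and $\delta p_j$. Thus $p+s\,\delta p$ is a family of beliefs for small $|s|$.

The nonlinear part of $\FB$ equals $\sum_{ij}S(p_{ij})-\sum_i(d_i-1)S(p_i)$, and the second variation of an entropy is $-\sum(\delta p)^2/p$. Therefore the second derivative of $\FB(p+s\,\delta p;h)$ at $s=0$ is $-\mathcal H(a)$, where
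\begin{equation}\label{eq:H}
\mathcal H(a)=\sum_{ij\in E}\frac{a_i^2+a_j^2-2\rho_{ij}a_ia_j}{1-\rho_{ij}^2}-\sum_i(d_i-1)a_i^2 .
\end{equation}
At the paramagnetic point $\rho_{ij}=t_{ij}$, and this is the quadratic form of the Hessian considered in \cite{Zhang,SKZ}.

\begin{lemma}\label{lem:barrier}
Let $\epsilon_i<1$, and let $\mathbf e_i$ be the $i$th coordinate vector. For every $h$ there is a smooth function $v$, defined near $0$, such that
$$
v(s)\le\ZB(h+s\mathbf e_i),\qquad v(0)=\ZB(h),\qquad v''(0)\ge(1-\epsilon_i)\,v(0).
$$
\end{lemma}
\begin{pf}
Let $p$ be a maximizer at $h$. The vertex $i$ is $r$-good, and we root its tree at $i$. Set $a_i=\sqrt{1-m_i^2}$. For a child $l$ of $j$ at depth less than $r$, set $a_l=\rho_{jl}a_j$. Set $a=0$ at all other vertices.

Only edges of the tree contribute to Eq.~\eqref{eq:H}. The edge from $j$ to its child $l$ contributes
$$
a_j^2+\frac{(a_l-\rho_{jl}a_j)^2}{1-\rho_{jl}^2}.
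$$
The root has $d_i$ children, and every other vertex $j$ of depth less than $r$ has $d_j-1$. Hence the terms $a_j^2$ cancel against the last sum in Eq.~\eqref{eq:H}, leaving $a_i^2$. The second term vanishes unless $l$ has depth $r$. By Lemma~\ref{lem:int},
$$
\mathcal H(a)=a_i^2\Big(1+\sum_{(e_1,\dots,e_r)}\rho_{e_1}^2\cdots\rho_{e_{r-1}}^2\frac{\rho_{e_r}^2}{1-\rho_{e_r}^2}\Big)\le(1-m_i^2)(1+\epsilon_i).
$$
Under the variation \eqref{eq:var}, $m_i$ changes at rate $1-m_i^2$. Define
$$
g(s)=\FB(p+s\,\delta p;\,h+s\mathbf e_i)=\FB(p+s\,\delta p;\,h)+sm_i+s^2(1-m_i^2).
$$
Then $g(s)\le\log\ZB(h+s\mathbf e_i)$, with equality at $s=0$. Since $p$ is an interior maximizer, $g'(0)=m_i$. Also
$$
g''(0)=2(1-m_i^2)-\mathcal H(a)\ge(1-m_i^2)(1-\epsilon_i).
$$
Thus $g''(0)+g'(0)^2\ge1-\epsilon_i$, and $v=e^g$ has the required properties.
\end{pf}

This lemma explains why outliers of $C$ do no harm. We only test a local variation of the beliefs. If the maximizer moves globally, or jumps, the maximum can only be larger.

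\subsection{Comparison with the partition function}
\begin{lemma}\label{lem:clamp}
For all $i$, all $h$ and all $L\ge0$,
$$
\ZB(h)\le e^{\epsilon_iL}\,\frac{\ZB(h+L\mathbf e_i)+\ZB(h-L\mathbf e_i)}{2\cosh L}.
$$
\end{lemma}
\begin{pf}
Put $U(s)=\ZB(h+s\mathbf e_i)$ and $\lambda=\sqrt{1-\epsilon_i}$. The function $\log U$ is a maximum of affine functions, so $U$ is convex and continuous. We claim that
\begin{equation}\label{eq:mp}
U(0)\le\frac{U(L)+U(-L)}{2\cosh\lambda L}.
\end{equation}
If $\lambda=0$ or $L=0$ this follows from convexity. Otherwise let $w$ solve $w''=\lambda^2w$ with $w(\pm L)=U(\pm L)$, so that the right side of Eq.~\eqref{eq:mp} is $w(0)$. Suppose $U-w$ has a positive maximum on $[-L,L]$, attained at an interior point $s_0$. Lemma~\ref{lem:barrier} gives a smooth $v$ that touches $U$ from below at $s_0$. Then $v-w$ has a local maximum at $s_0$, and at that point
$$
\lambda^2U\le v''\le w''=\lambda^2w<\lambda^2U .
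$$
This contradiction proves Eq.~\eqref{eq:mp}. Finally, $\cosh L/\cosh\lambda L\le e^{(1-\lambda)L}\le e^{\epsilon_iL}$.
\end{pf}

\begin{lemma}\label{lem:strong}
For every $h$, $\ \log\ZB(h)\le\log Z(h)+\sum_ie^{-2(|h_i|-D_i)}$.
\end{lemma}
\begin{pf}
Choose $\tau\in\{\pm1\}^n$ with $h_i\tau_i=|h_i|$. For any beliefs put $z_i=p_i(-\tau_i)$. Then $|\kappa_{ij}-\tau_i\tau_j|\le2(z_i+z_j)$. Dropping the mutual informations in Eq.~\eqref{eq:FB} gives
$$
\FB(p;h)\le\mathcal E(\tau)+\sum_i\big[S(p_i)-2z_i(|h_i|-D_i)\big]\le\log Z(h)+\sum_i\log\big(1+e^{-2(|h_i|-D_i)}\big).
$$
Now use $\log(1+x)\le x$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:lower}]
Lemma~\ref{lem:clamp} stays true when $\epsilon_i$ is increased. We may therefore assume that all $\epsilon_i$ are positive, and take a limit at the end.

Put $M_i=D_i+\frac12\log(1/\epsilon_i)$. Let $L_i=3M_i$ if $|h_i|\le2M_i$, and $L_i=M_i$ otherwise. In both cases $|h_i\pm L_i|\ge M_i$. For $\tau\in\{\pm1\}^n$ define $h^\tau_i=h_i+L_i\tau_i$. Applying Lemma~\ref{lem:clamp} to each coordinate in turn, and then Lemma~\ref{lem:strong}, we obtain
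$$
\ZB(h)\le e^{\sum_i\epsilon_iL_i}\,\frac{\sum_\tau\ZB(h^\tau)}{\prod_i2\cosh L_i}
\le e^{\sum_i\epsilon_i(1+L_i)}\,\frac{\sum_\tau Z(h^\tau)}{\prod_i2\cosh L_i}.
$$
The last fraction equals $Z(h)$, and $L_i\le3M_i$.
\end{pf}

For $0\le\epsilon\le1$ we have $\epsilon(1+\frac32\log\frac1\epsilon)\le3\sqrt\epsilon$ and $\epsilon\le\sqrt\epsilon$. By the Cauchy--Schwarz inequality, Theorem~\ref{th:lower} thus implies
\begin{equation}\label{eq:CS}
\log Z\ge\log\ZB-3\Big(\sum_i\epsilon_i\Big)^{1/2}\Big(\sum_i(1+D_i)^2\Big)^{1/2}.
\end{equation}
The error in this form is nondecreasing in every $|K_{ij}|$.

\section{Upper bound on random graphs}\label{sec:upper}
We bound a power $Z^k$ by $\ZB^k$ times a quantity $W(G)$ that involves neither couplings nor fields. One application of Markov's inequality to $W(G)$ then covers all instances on $G$ at once. Throughout, $n$ is large and
$$
k=\lfloor\tfrac1{10}\log n\rfloor,\qquad \ell=\lceil\sqrt n\,\rceil,\qquad\text{so that}\qquad k\,8^k\le\sqrt\ell .
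$$

A $k$-tuple of configurations $\underline\sigma=(\sigma^1,\dots,\sigma^k)$ assigns to each vertex a word $w_i=(\sigma_i^1,\dots,\sigma_i^k)$. For words $w,w'\in\{\pm1\}^k$, let $S(w)$ be the entropy of the empirical law of the letters of $w$, and $S(w,w')$ that of the pairs of corresponding letters. Put $I(w,w')=S(w)+S(w')-S(w,w')$. At most $e^{kS}$ sequences of length $k$ share an empirical law of entropy $S$. Counting the possible empirical laws gives
\begin{equation}\label{eq:types}
\sum_we^{-kS(w)}\le k+1,\qquad\sum_{w,w'}e^{-kS(w,w')}\le(k+1)^3 .
\end{equation}
Let $f(w)$ be the fraction of vertices carrying the word $w$. Call the tuple \emph{spread} if $f(w)\le2e^{-kS(w)}$ for every $w$. This notion does not refer to the graph. Define
$$
W(G)=\sum_{\underline\sigma\ \mathrm{spread}}\ \prod_ie^{-kS(w_i)}\prod_{ij\in E}e^{kI(w_i,w_j)} .
$$

\begin{lemma}\label{lem:W}
On every graph with $n$ vertices, for all couplings, all fields and all nonempty $A$,
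$$
\log Z[A]\le\log\ZB[A]+\ell\log2+\tfrac1k\log\big(2W(G)\big).
$$
\end{lemma}
\begin{pf}
We first recall the pinning argument \cite{Montanari,RT}. Draw $\sigma$ from the Gibbs measure conditioned on $A$. For any vertices $j,i_1,\dots,i_\ell$, the chain rule for mutual information gives
$$
\sum_{s=1}^{\ell}I(\sigma_j;\sigma_{i_s}\mid\sigma_{i_1},\dots,\sigma_{i_{s-1}})\le\log2 .
$$
Averaging over independent uniform vertices, we find a set $T$ with $|T|<\ell$ such that $n^{-2}\sum_{i,j}I(\sigma_i;\sigma_j\mid\sigma_T)\le1/\ell$. By Pinsker's inequality, the squared covariance of two spins is at most twice their mutual information. So, with probability at least $1/2$ over $\sigma_T$, the conditional law $\nu$ of $\sigma$ satisfies
\begin{equation}\label{eq:cov}
n^{-2}\sum_{i,j}\Cov_\nu(\sigma_i,\sigma_j)^2\le4/\ell .
\end{equation}
One such value of $\sigma_T$ has probability at least $2^{-\ell}$. Let $A'\subset A$ be the configurations with this value. Then $Z[A']\ge2^{-\ell}Z[A]$, and $\nu$ is the Gibbs measure conditioned on $A'$.

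Now draw $\underline\sigma$ from $\nu^{\otimes k}$. The letters of each $w_i$ are i.i.d., so $\mathbb P(w_i=w)\le e^{-kS(w)}$, and hence $\E f(w)\le e^{-kS(w)}$. The covariance of the events $\{w_i=w\}$ and $\{w_j=w\}$ is a difference of two products of $k$ numbers in $[0,1]$. Corresponding factors differ by $|\Cov_\nu(\sigma_i,\sigma_j)|/4$. By Eq.~\eqref{eq:cov}, $\Var f(w)\le k/(2\sqrt\ell)$. Since $e^{-kS(w)}\ge2^{-k}$, Chebyshev's inequality and a union bound over $w$ show that $\underline\sigma$ fails to be spread with probability at most $8^kk/(2\sqrt\ell)\le1/2$. Therefore
\begin{equation}\label{eq:half}
\tfrac12Z[A']^k\le\sum_{\underline\sigma\in(A')^k,\ \mathrm{spread}}\exp\Big(\sum_{s=1}^k\mathcal E(\sigma^s)\Big).
\end{equation}
For each tuple in this sum, the empirical laws of the words and of the pairs of adjacent words form a family of beliefs $\hat p$. Its mean vector is $k^{-1}\sum_s\sigma^s$, which lies in the convex hull of $A$. By Eq.~\eqref{eq:FB},
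$$
\sum_s\mathcal E(\sigma^s)=k\FB(\hat p;h)-k\sum_iS(w_i)+k\sum_{ij\in E}I(w_i,w_j).
$$
So the right side of Eq.~\eqref{eq:half} is at most $\ZB[A]^k\,W(G)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:upper}]
First let $G$ be uniform among simple graphs with a given number $|E|=O(n)$ of edges. For a spread tuple, Eq.~\eqref{eq:types} gives
$$
\sum_{i<j}e^{kI(w_i,w_j)}\le\frac{n^2}2\sum_{w,w'}f(w)f(w')\,e^{kI(w,w')}\le2n^2\sum_{w,w'}e^{-kS(w,w')}\le2n^2(k+1)^3 .
$$
Choose the edges one at a time. Each is uniform among at least $n^2/4$ remaining pairs, so
$$
\E\prod_{ij\in E}e^{kI(w_i,w_j)}\le\big(8(k+1)^3\big)^{|E|}.
$$
Summing over spread tuples and using Eq.~\eqref{eq:types} again gives $\E W(G)\le(k+1)^n(8(k+1)^3)^{|E|}$. By Markov's inequality,
\begin{equation}\label{eq:Wbound}
\log W(G)\le2n\log(k+1)+|E|\log\big(8(k+1)^3\big)=O(n\log k),
\end{equation}
except with probability $(k+1)^{-n}$.

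Conditioning on the number of edges shows that Eq.~\eqref{eq:Wbound} holds w.h.p.\ for $G(n,c/n)$. The $d$-regular graphs form a fraction $e^{-O(n)}$ of the graphs with $dn/2$ edges \cite{BC}. Since $k\to\infty$, Eq.~\eqref{eq:Wbound} also holds w.h.p.\ for them. Lemma~\ref{lem:W} now gives Eq.~\eqref{eq:upper}.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
Use Eq.~\eqref{eq:eps} with $r+1$ in place of $r$. Let $i$ be $(r+1)$-good and $j\in\partial i$. Distinct non-backtracking paths of $r$ edges that start at $j$ and avoid $i$ end on distinct edges. The sum of $\prod t_e^2$ over these paths is therefore the diagonal entry of $C^r(C^r)^T$ at $j\to i$. Since $t_{ij}^2\le1$ and $\sinh^2K_e\le t_e^2\cosh^2K_0$, we get
$$
\sum_i\epsilon_i\le\cosh^2K_0\,\Tr C^r(C^r)^T+\#\{i:\ i\text{ is not }(r+1)\text{-good}\}.
$$
On a sparse random graph, w.h.p.\ the last term is $o(n)$ and $\sum_i(1+K_0d_i)^2\le B'n$, with $B'$ depending only on $K_0$ and on $c$ or $d$. These events concern the graph only. On them the error in Eq.~\eqref{eq:CS} is at most $3n\sqrt{B'(\delta\cosh^2K_0+o(1))}$, which is below $\eta n$ for small $\delta$. Both claims now follow from Theorem~\ref{th:upper}.
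\end{pf}

\section{Examples: spin glasses and ferromagnets}\label{sec:ex}
At zero field, the paramagnetic beliefs $m_i=0$, $\kappa_{ij}=t_{ij}$ have Bethe free energy
\begin{equation}\label{eq:para}
F_0=n\log2+\sum_{ij\in E}\log\cosh K_{ij}\ \le\ \log\ZB .
\end{equation}

\subsection{Arbitrary signs: the sharp threshold}
Define the worst-case error of the Bethe approximation on $G$ by
$$
\Delta(G,K_0)=\frac1n\,\sup\big\{|\log Z-\log\ZB|:\ |K_{ij}|\le K_0\text{ for all }ij\in E,\ h\in\mathbb R^n\big\}.
$$

\begin{theorem}\label{th:sharp}
On a random $d$-regular graph with $d\ge3$, $\Delta(G,K_0)\to0$ in probability if and only if $(d-1)\tanh^2K_0\le1$. On $G(n,c/n)$, $\Delta(G,K_0)\to0$ in probability if $c\tanh^2K_0\le1$.
\end{theorem}
\begin{pf}
Put $R^2=\hat c\tanh^2K_0$, where $\hat c$ is $d-1$ or $c$. Suppose first that $R<1$. The error in Eq.~\eqref{eq:CS} is largest when all $|K_{ij}|$ equal $K_0$. In that case, for fixed $r$,
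$$
\frac1n\,\E\sum_i\epsilon_i\le2R^{2r}\cosh^2K_0+o(1),
$$
since the expected number of self-avoiding paths of length $r$ from a vertex is at most $2\hat c^{\,r}$. Let $n\to\infty$ and then $r\to\infty$, and combine with Theorem~\ref{th:upper}.

Multiplying all couplings by $1-s$ changes both $\log Z$ and $\log\ZB$ by at most $sK_0|E|$. Letting $s\downarrow0$ gives the case $R=1$.

For the converse we use the following theorem of Coja-Oghlan, Loick, Mezei and Sorkin \cite{CLMS}, stated in our normalization. On a random $d$-regular graph with all $K_{ij}=-K_0$, zero field and $(d-1)\tanh^2K_0>1$,
$$
\lim_n\tfrac1n\,\E\log Z<\log2+\tfrac d2\log\cosh K_0 .
$$
By Eq.~\eqref{eq:para}, the bounded variable $(\log\ZB-\log Z)/n$ then does not tend to $0$ in probability.
\end{pf}

In particular, when $c\tanh^2\beta\le1$ the Bethe free energy is asymptotically exact for the $\pm1$ Viana--Bray model, with any ferromagnetic bias and in any field.

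\subsection{Ferromagnets in fields of both signs}
Ruozzi \cite{Ruozzi} proved that $Z\ge\ZB$ on every graph when all $K_{ij}\ge0$, for arbitrary fields. Combining this with Theorem~\ref{th:upper}, a sparse random graph satisfies w.h.p.
$$
0\le\log Z-\log\ZB\le B\,\frac{n\log\log n}{\log n}
$$
for all nonnegative couplings and all fields. This covers the random-field Ising model at every temperature.

\subsection{An ordered state with no unstable eigenvalue}
On a single instance, the global maximum in $\ZB$ cannot be replaced by a stability test at the paramagnetic point. The following example is an instance of spectrally quiet planting \cite{BBKMW}.

Let $d$ be large and even. Build a $d$-regular graph from $d/2$ independent random permutations, conditioned on being simple, and give all edges of each permutation a common sign. The constant vector is an eigenvector of the signed adjacency matrix. Choose the signs so that its eigenvalue $\lambda_0$ lies in $[2\sqrt{d-1}-4,\,2\sqrt{d-1}]$. By the strong asymptotic freeness of random permutations \cite{BordenaveCollins}, w.h.p.\ all other eigenvalues have modulus at most $2\sqrt{d-1}+o(1)$.

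Take couplings with these signs and of size $K_0=0.95/\sqrt{d-1}$, at zero field. By the Ihara--Bass formula, each eigenvalue of $C/\tanh K_0$ is $\pm1$ or a root of $z^2-\lambda z+d-1$, with $\lambda$ an eigenvalue of the signed adjacency matrix. The spectral radius of $C$ is thus at most $0.95+o(1)$.

The constant configuration alone gives $\log Z\ge nK_0\lambda_0/2$, and $K_0\lambda_0/2\to0.95$ as $d\to\infty$. In the same limit $F_0/n\to\log2+0.95^2/4<0.92$. So the paramagnetic fixed point is linearly stable and has the wrong free energy. For Hebbian couplings with random patterns and bulk radius below $1$, the next section shows that this does not happen.

\section{Hopfield model on a sparse random graph}\label{sec:hop}
Let $G=G(n,c/n)$. Fix $\beta>0$ and an integer $P\ge1$, and draw independent uniform patterns $\xi^1,\dots,\xi^P\in\{\pm1\}^n$. The field is zero, and Hebb's rule gives
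$$
K_{ij}=\gamma\sum_{\alpha=1}^P\xi_i^\alpha\xi_j^\alpha,\qquad\gamma=\beta/P .
$$
Let $x$ be uniform on $\{\pm1\}^P$ and put $\theta(x)=\tanh(\gamma\sum_\alpha x_\alpha)$. The bulk radius and pattern eigenvalue predicted in \cite{Zhang}, and the paramagnetic free energy, are
$$
\RH^2=c\,\E\,\theta(x)^2,\qquad\muH=c\,\E\,x_1\theta(x),\qquad
f_0=\log2+\frac c2\,\E\log\cosh\Big(\gamma\sum_\alpha x_\alpha\Big).
$$
We measure memory by the total squared overlap $Q(\sigma)=\sum_\alpha\big(n^{-1}\sum_i\xi_i^\alpha\sigma_i\big)^2$. The next theorem proves the transition line $\muH=1$, which was obtained with replicas in \cite{WC} and from $C$ in \cite{Zhang}.

\begin{theorem}\label{th:hop}
Suppose $\RH<1$.

(a) $(\log Z-\log\ZB)/n\to0$ in probability. The convergence is uniform over all fields and all modified couplings with $|K'_{ij}|\le|K_{ij}|$, and in particular over all ways of pruning the network.

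(b) If $\muH\le1$, then in probability $n^{-1}\log Z\to f_0$ and the Gibbs average of $Q$ tends to $0$.

(c) If $\muH>1$, there is $\eta>0$ such that w.h.p.\ $n^{-1}\log Z\ge f_0+\eta$ and the Gibbs probability of $\{Q\le\eta\}$ is at most $e^{-\eta n}$.
\end{theorem}

\begin{pf}
\emph{Part (a).} On the edges of any fixed tree, the vectors $(\xi_i^\alpha\xi_j^\alpha)_\alpha$ are independent and uniform. Hence $n^{-1}\E\sum_i\epsilon_i\le\RH^{2r}\cosh^2\beta+o(1)$ for fixed $r$. Part (a) follows from Eq.~\eqref{eq:CS}, the monotonicity of its error term, and Theorem~\ref{th:upper}. We also have $F_0/n\to f_0$ in probability by the law of large numbers, so $\log Z\ge nf_0-o(n)$ w.h.p.

\emph{Upper bound at a given overlap.} Expand $\theta(x)=\sum_T\theta_Tx_T$ over subsets $T\subset\{1,\dots,P\}$, where $x_T=\prod_{\alpha\in T}x_\alpha$. Then $\theta_T=0$ for even $|T|$, and $c\theta_T=\muH$ for $|T|=1$. We claim that $c\theta_T\le\RH^2<1$ for $|T|\ge3$.

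Say $1,2\in T$, and put $z=\gamma\sum_{\alpha\ge3}x_\alpha$. Let $b=\tanh z$ and $b_\pm=\tanh(z\pm2\gamma)$. The addition formula gives $(b_++b_-)/(1+b_+b_-)=2b/(1+b^2)$, so
$$
|b_++b_--2b|=\frac{2|b|}{1+b^2}\,|b_+b_--b^2|\le b_+^2+b_-^2+2b^2 .
$$
After division by $4$, this says that $|\E[x_1x_2\theta\mid x_3,\dots,x_P]|\le\E[\theta^2\mid x_3,\dots,x_P]$. The claim follows.

Put $q_T=n^{-1}\sum_i\sigma_i\prod_{\alpha\in T}\xi_i^\alpha$, so that $Q=\sum_{|T|=1}q_T^2$. We have $e^{\mathcal E(\sigma)-F_0}=2^{-n}\prod_{ij\in E}(1+t_{ij}\sigma_i\sigma_j)$. Define $t_{ij}$ by Hebb's rule for all pairs, noting that $t_{ii}\ge0$. Averaging over the graph with the patterns fixed,
$$
\E_G\,e^{\mathcal E(\sigma)-F_0}=2^{-n}\prod_{i<j}\Big(1+\frac cn\,t_{ij}\sigma_i\sigma_j\Big)\le2^{-n}\exp\Big(\frac{cn}2\sum_T\theta_Tq_T^2\Big).
$$
Group the vertices by their pattern vector $x\in\{\pm1\}^P$. W.h.p.\ each group has size $(2^{-P}+o(1))n$. Let $M(x)$ be the mean spin of group $x$. The function $M$ has polynomially many possible values. By the entropy bound on binomial coefficients, each is realized by at most $2^n\exp(-n\,\E[M^2/2+M^4/12]+o(n))$ configurations.

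Parseval's identity gives $\E M^2=\sum_Tq_T^2+o(1)$ uniformly in $\sigma$, and so $\E M^4\ge Q^2-o(1)$. Using the claim and Markov's inequality, for each fixed interval $\mathcal I$ we get, w.h.p.,
\begin{equation}\label{eq:ann}
\frac1n\log Z[\{Q\in\mathcal I\}]\le f_0+\sup_{y\in\mathcal I}\Big(\frac{\muH-1}2\,y-\frac{y^2}{12}\Big)+o(1).
\end{equation}

\emph{Part (b).} Take $\mathcal I=[0,P]$ and then $\mathcal I=[\eta,P]$ in Eq.~\eqref{eq:ann}, and compare with $\log Z\ge nf_0-o(n)$.

\emph{Part (c).} We construct a bounded direction in which the Hessian is negative. Make the gauge transformation $\sigma_i\to\xi_i^1\sigma_i$, which preserves $Z$, $\ZB$ and $F_0$. The weighted graph then converges locally in probability to a Poisson$(c)$ Galton--Watson tree with i.i.d.\ weights $t$, where $c\,\E t=\muH$ and $c\,\E t^2=\RH^2$. On this tree define
$$
y^{(0)}_{j\to i}=1,\qquad y^{(s+1)}_{j\to i}=1-\muH+\sum_{l\in\partial j\setminus i}t_{jl}\,y^{(s)}_{l\to j}.
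$$
The mean and variance formulas for compound Poisson sums give $\E y^{(s)}=1$ and $\E(y^{(s+1)}-y^{(s)})^2=\RH^{2s+2}$. So the messages converge in $L^2$. Their limits $y$ satisfy the same recursion, with $\E y=1$ and $\E y^2=1/(1-\RH^2)$.

Set $a_i=1-\muH+\sum_{j\in\partial i}t_{ij}y_{j\to i}$. At the root, $a_i$ has the same law as $y$. On an edge $ij$ write $t=t_{ij}$, $y=y_{i\to j}$ and $y'=y_{j\to i}$. These three variables are independent when the tree is rooted at a typical edge. We have $a_i=y+ty'$ and $a_j=y'+ty$.

At the paramagnetic beliefs, Eq.~\eqref{eq:H} equals $\sum_ia_i^2$ plus, for each edge, the term
$$
\frac{t^2(a_i^2+a_j^2)-2t\,a_ia_j}{1-t^2}=-t^2(y^2+y'^2)-2t\,yy' .
$$
There are $c/2$ edges per vertex, so the expected value of the form per vertex is
$$
(1-\RH^2)\,\E y^2-\muH=1-\muH<0 .
$$

This expectation is continuous in $a$ for the norm $(\E[(1+d_o)a_o^2])^{1/2}$, where $o$ is the root. Our $a$ has finite norm, because $\E[d_oa_o^2]=c\,\E(y+ty')^2$. We can therefore replace $a_o$ by a bounded function of a ball of finite radius around $o$, while keeping the expectation negative. Apply this function at every vertex of $G$. By local convergence and the uniform integrability of the degrees, we obtain a uniformly bounded vector $a$ with $\mathcal H(a)\le-\eta_0n$ w.h.p., for some $\eta_0>0$.

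At the paramagnetic beliefs, the variation \eqref{eq:var} is $m_i=sa_i$ with $\kappa_{ij}=t_{ij}$ fixed. Along it $\FB$ is even in $s$. Since $a$ is bounded and $|t_{ij}|\le\tanh\beta<1$,
$$
\FB=F_0-\tfrac12s^2\mathcal H(a)+O\big(s^4(n+|E|)\big).
$$
A small fixed $s$, together with part (a), gives $n^{-1}\log Z\ge f_0+\eta_1$ w.h.p., for some $\eta_1>0$. Finally apply Eq.~\eqref{eq:ann} with $\mathcal I=[0,\eta]$, where $\eta>0$ satisfies $(\muH+1)\eta<\eta_1$.
\end{pf}

\section{Conclusion and discussion}\label{sec:dis}
For bounded couplings on a sparse random graph, the trace that bounds the non-backtracking bulk also bounds the error of the Bethe approximation. This holds simultaneously for all couplings and fields on the graph, so it applies to couplings produced by any learning or pruning rule that meets the trace condition. On random regular graphs, the worst-case error per spin vanishes exactly up to the Kesten--Stigum point $(d-1)\tanh^2K_0=1$.

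Several questions are not settled here. Our lower bound holds on every graph, but the upper bound uses a random graph through the estimate \eqref{eq:Wbound}. We do not know whether large girth can replace randomness when $R<1$. We also give no efficient algorithm for computing $\ZB$, and the last example of Section~\ref{sec:ex} shows that linear stability at the paramagnetic point does not decide its value.

For the Hopfield model, we have expressed the free energy of the retrieval phase with $\RH<1$ as the Bethe maximum of the instance. We have not identified its large-$n$ limit with the distributional formula of \cite{WC}, nor decided between pure and mixed pattern states. The region $\RH>1$ is covered only by the upper bound. Lemma~\ref{lem:barrier} depends on the actual correlations $\rho_{ij}$, which are smaller than $t_{ij}$ in a strongly magnetized state. This may offer a route to retrieval states at lower temperature.

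\end{document}
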